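# A Depth-free Margin Bound via Geometric Complexity, and the Width at Which It Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric complexity of a neural network is the mean squared Frobenius norm of its input Jacobian. Munn, Dherin and Gonzalvo (2024) proposed a margin bound in terms of this quantity that involves neither depth nor width. No bound of such generality can hold, because a network can fit its training set with spikes of negligible energy. We ask for which widths a bound holds at every depth.

We answer this for every moment $p\ge2$ of the Jacobian. For networks of width $w$ with monotone activations and log-concave data in $\mathbb R^d$, the $p$-th moment controls generalization, uniformly over depths and weights, if and only if $p>\min(w-1,d)$. The geometric complexity itself therefore does so at width two and fails at width three. Above the threshold we determine the sample complexity up to logarithms. It does not depend on the number of classes.

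## 1. Introduction

Most generalization bounds for deep networks are stated in terms of parameters. The geometric complexity $\mathrm{GC}$ of Dherin et al. (2022) depends only on the function computed and on the data, so a bound in terms of $\mathrm{GC}$ would be insensitive to depth and to the size of the weights. Munn et al. (2024) state such a bound for all networks and all input distributions satisfying a Poincaré inequality.

That statement is not correct. Its covering argument covers the range of the network, whereas Dudley's integral requires a cover of the vectors of values taken on the sample. The underlying obstruction is classical: in dimension two or more, a spike of fixed height can have arbitrarily small Dirichlet energy.

Not every architecture can form a spike, however. A deep network whose layers are no wider than its input obeys a maximum principle. This fact is usually presented as a defect of expressive power. We show that it is also a source of generalization, and we find exactly how much it provides.

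### 1.1 Contributions

Write $\mathrm{GC}_p(f,\mu)=\mathbb E_\mu\|\nabla f\|_F^p$, so that $\mathrm{GC}=\mathrm{GC}_2$.

- Theorem 1.1 gives a multiclass margin bound when $p>\min(w-1,d)$. For $w\le d$, this is one full exponent below the Sobolev embedding threshold $p>w$.
- Theorem 4.3 extends the bound to arbitrary functions of finitely many linear features. The only extra term counts training points that lie in bounded islands of the confident region.
- Theorem 4.4 shows that ReLU networks admit no such bound when $p\le\min(w-1,d)$.
- Theorem 4.5 shows that the resulting sample complexity is optimal up to logarithms. Proposition 4.6 shows that a Poincaré inequality alone cannot replace log-concavity.

Below, $\mathcal M$ is the margin operator and $\widehat{\mathcal R}_{S,\gamma}$ is the fraction of training examples with margin less than $\gamma$.

**Theorem 1.1.** *Let $d,w,k\ge2$ and $n=\min(w,d)$. Let $p\ge2$ satisfy $p>\min(w-1,d)$. Let $S$ consist of $m\ge3$ i.i.d. pairs in $\mathbb R^d\times\{1,\dots,k\}$, whose input distribution $\mu$ has a log-concave density and satisfies the Poincaré inequality with constant $\rho$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, every $\gamma>0$ and every network $f$ of width at most $w$ satisfy*
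$$\mathbb P[\mathcal M(f(x),y)\le0]\le\widehat{\mathcal R}_{S,\gamma}(f)+\Delta,$$
*where, with $C$ depending only on $n$ and $p$,*
$$\Delta=C\left(1+\frac{\sqrt\rho\,\mathrm{GC}_p(f,\mu)^{1/p}}{\gamma}\right)\frac{\log^2m}{m^{1/n}}+C\sqrt{\frac{d\log m+\log(1/\delta)}{m}}.\tag{1}$$

At width two, in any input dimension, the gap is thus at most $\sqrt{(\rho\,\mathrm{GC}/\gamma^2+d)/m}$ up to logarithmic factors.

## 2. Related Work

**Generalization bounds for deep networks.** VC bounds grow with depth (Bartlett et al., 2019). The bounds of Bartlett et al. (2017) and Golowich et al. (2018) require control of weight norms, and those of Wei and Ma (2019) require control of interlayer Jacobians. Lipschitz bounds (von Luxburg and Bousquet, 2004) are free of parameters but use the supremum of the gradient. For Lipschitz functions of $n$ unknown linear features, a rate of the form (1) appears in Niles-Weed and Rigollet (2022). We borrow their use of a net over projections, as well as the dyadic decomposition of Dudley (1969).

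**Spikes.** Nadler et al. (2009) observed that Dirichlet regularization degenerates in dimension $d\ge2$. El Alaoui et al. (2016) located the transition for $p$-th powers at $p=d$. Bubeck and Sellke (2023) note that their law of robustness fails for the mean squared gradient. Shmalo (2026) proves a law of robustness without weight restrictions, for two layers and the Lipschitz constant.

**Narrow networks.** The maximum principle for narrow networks is known in several forms (Hanin and Sellke, 2017; Nguyen et al., 2018; Johnson, 2019; Beise et al., 2021). Related obstructions hold for neural ODEs and residual networks (Dupont et al., 2019; Kuehn et al., 2026). These classes are still large: for $d\ge2$, leaky ReLU networks of width $d$ are dense in $L^p$ on compact sets (Cai, 2023).

Estimating a function that obeys a maximum principle by its gradient on spheres goes back to Lebesgue and Gehring; see Manfredi (1994) for the range $p>n-1$. We are not aware of an earlier use of this idea in a generalization bound. Our constructions use folding (Montúfar et al., 2014) and compositions of leaky ReLUs in the spirit of Duan et al. (2022).

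## 3. Background and Notation

### 3.1 Preliminaries

A *network of width at most $w$* is a finite composition of affine maps and coordinatewise activations, beginning and ending with an affine map, with at most $w$ neurons in each hidden layer. Activations are nondecreasing and locally Lipschitz, and may vary between neurons. Depth and weights are unrestricted.

The margin operator $\mathcal M(v,y)=\min_{j\ne y}(v_y-v_j)$ is $\sqrt2$-Lipschitz in $v$. We set
$$\widehat{\mathcal R}_{S,\gamma}(f)=m^{-1}\#\{i:\mathcal M(f(x_i),y_i)<\gamma\}.$$
We write $|\cdot|$ for the Euclidean norm and $\operatorname{avg}_E$ for the Lebesgue or surface average over $E$. Constants $c,C$ depend only on $n$ and $p$.

### 3.2 The Poincaré Inequality

A measure $\mu$ satisfies $\mathrm{PI}(\rho)$ if $\operatorname{Var}_\mu(u)\le\rho\int|\nabla u|^2d\mu$ for all smooth $u$. Testing linear functions shows that its covariance is at most $\rho I$. We use three facts about log-concave measures.

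**(F1)** The image of an isotropic log-concave measure under a matrix with orthonormal rows is isotropic and log-concave. Every isotropic log-concave density $\pi$ on $\mathbb R^n$ satisfies $\pi(z)\le Ce^{-|z|/C}$ (Kim and Samworth, 2016, Theorem 2(a)).

**(F2)** Let $\nu$ have a log-concave density and let $Q$ be convex, with diameter $D$ and $\nu(Q)>0$. If $u$ is Lipschitz with $\nu$-average $\bar u$ on $Q$, then $\int_Q|u-\bar u|^2d\nu\le D^2\int_Q|\nabla u|^2d\nu$ (Ferone et al., 2012). Summing over coordinates extends this to vector-valued $u$.

**(F3)** For $\pi$ as in (F1), $\int(\pi(z)-\pi(z+v))_+\,dz\le C|v|$. Indeed, $\pi$ is unimodal on each line parallel to $v$. The integral along that line is therefore at most $|v|$ times the supremum of $\pi$ on it, and (F1) applies.

### 3.3 Geometric Complexity and Enclosed Examples

Gradients of locally Lipschitz maps are understood almost everywhere. Given a locally Lipschitz $g:\mathbb R^n\to\mathbb R^k$ and $\gamma>0$, define
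$$G=\|\nabla g\|_F/\gamma,\qquad u_y(z)=\min\{1,\ \mathcal M(g(z),y)_+/\gamma\},\qquad u=(u_1,\dots,u_k).$$
At each point at most one class has positive margin. Also, $\nabla u_y=0$ almost everywhere on $\{u_y=0\}$. Hence
$$|u|\le1,\qquad\|\nabla u\|_F\le\sqrt2\,G.\tag{2}$$
This is why $k$ does not appear in our bounds.

**Definition 3.1.** A pair $(z,y)$ is *confident* if $\mathcal M(g(z),y)\ge\gamma$. A confident pair is *enclosed* if $z$ has a bounded open neighborhood $U$ such that $\mathcal M(v,y)<\gamma$ for every $v$ in the convex hull of $g(\partial U)$. For $f(x)=g(Wx)$, let $\widehat{\mathcal E}_{S,\gamma}(g,W)$ be the fraction of the pairs $(Wx_i,y_i)$ that are enclosed.

An enclosed point lies in a bounded connected component of $\{z:\mathcal M(g(z),y)\ge\gamma\}$, since that component cannot meet $\partial U$.

## 4. Main Results

The upper bound has three steps. **Step 1:** narrow networks enclose no examples. **Step 2:** at a confident example that is not enclosed, either the network is confident on average nearby, or it spends energy nearby. **Step 3:** these local averages and energies form a class of step functions that converges uniformly.

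### 4.1 The case $p>\min(w-1,d)$

The first lemma is the known maximum principle, in the form we need.

**Lemma 4.1.** *Let $g:\mathbb R^w\to\mathbb R^k$ be a network of width at most $w$, or a homeomorphism of $\mathbb R^w$ followed by an affine map. For every bounded open $U$, the set $g(U)$ lies in the convex hull of $g(\partial U)$. In particular, no pair is enclosed.*

*Proof.* If $\Psi$ is a homeomorphism, then $\Psi(U)$ is bounded and open, with boundary $\Psi(\partial U)$. An affine function attains its maximum over the closure of $\Psi(U)$ on this boundary. In the second case this gives
$$\langle e,g(z)\rangle\le\max_{\partial U}\langle e,g\rangle\qquad(z\in U,\ e\in\mathbb R^k).$$

For a network, pad every hidden layer to $w$ neurons. Perturb the square weight matrices to be invertible, and replace each activation $\sigma(t)$ by $\sigma(t)+\varepsilon t$. The perturbed networks are of the second type and converge to $g$ locally uniformly, so the inequality passes to the limit. The convex hull of $g(\partial U)$ is compact, and the claim follows by separation. ∎

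**Lemma 4.2.** *Let $Q\subset\mathbb R^n$ be a cube of side $r$, and let $B_Q$ be the concentric ball of radius $3\sqrt n\,r$. Let $(z,y)$ be confident, with $z$ within distance $r$ of $Q$. Suppose either that $p>n$, or that $p>n-1\ge1$ and $(z,y)$ is not enclosed. Then*
$$1\le\operatorname{avg}_Qu_y+C_1r\,(\operatorname{avg}_{B_Q}G^p)^{1/p},\qquad C_1=C_1(n,p).$$

*Proof.* If $p>n$, use $u_y(z)=1$, the bound (2), and Morrey's inequality on $B_Q$.

Otherwise, let $S_t$ be the sphere of radius $t\in(2\sqrt n\,r,\,3\sqrt n\,r)$ about the center of $Q$. It surrounds $z$. Since $(z,y)$ is not enclosed, the convex hull of $g(S_t)$ contains a vector $v$ with $\mathcal M(v,y)\ge\gamma$. Every point of $g(S_t)$ lies within $\operatorname{diam}g(S_t)$ of $v$. Therefore
$$1-u_y\le\sqrt2\,\operatorname{diam}g(S_t)/\gamma\quad\text{on }S_t.$$

The sphere has dimension $n-1<p$. Morrey's inequality on $S_t$, applied to $\langle e,g\rangle$ for each unit vector $e$, gives for almost every $t$
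$$\operatorname{diam}g(S_t)/\gamma\le Cr\,(\operatorname{avg}_{S_t}G^p)^{1/p}.$$
Let $E$ be the annulus swept out by these spheres. Averaging over $t$ and using Jensen's inequality,
$$1-\operatorname{avg}_Eu_y\le Cr\,(\operatorname{avg}_{B_Q}G^p)^{1/p}.$$

Both $E$ and $Q$ occupy a fixed fraction of $B_Q$. The Poincaré inequality on that ball and (2) give $|\operatorname{avg}_Eu_y-\operatorname{avg}_Qu_y|\le Cr\operatorname{avg}_{B_Q}G$, which completes the proof. ∎

Step 3 yields a statement with no reference to architecture. It is proved in Appendix A.

**Theorem 4.3.** *Let $2\le n\le d$, $p\ge2$ and $p>n-1$. Let $S$, $\mu$ and $\delta$ be as in Theorem 1.1. With probability at least $1-\delta$, the following holds for every $\gamma>0$ and every $f(x)=g(Wx)$, where $W\in\mathbb R^{n\times d}$ has rank $n$ and $g$ is locally Lipschitz:*
$$\mathbb P[\mathcal M(f(x),y)\le0]\le\widehat{\mathcal R}_{S,\gamma}(f)+\widehat{\mathcal E}_{S,\gamma}(g,W)+\Delta.$$
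*Here $\Delta$ is given by (1). If $p>n$, the term $\widehat{\mathcal E}_{S,\gamma}$ may be omitted.*

*Proof of Theorem 1.1.* Suppose $w\le d$. The first affine map of $f$ factors through a matrix $W\in\mathbb R^{w\times d}$ of rank $w$. Thus $f(x)=g(Wx)$ with $g$ a network of width at most $w$ on $\mathbb R^w$. Lemma 4.1 gives $\widehat{\mathcal E}_{S,\gamma}=0$, and Theorem 4.3 applies with $n=w$.

If $w>d$, then $p>d$. Apply the last assertion of Theorem 4.3 with $n=d$ and $W=I$. ∎

The same proof covers neural ODEs and invertible residual networks with state dimension $w$ and an affine readout, however wide their internal blocks are.

### 4.2 The case $p\le\min(w-1,d)$

**Theorem 4.4.** *Let $2\le p\le\min(w-1,d)$ and $k=2$. Let $\mu$ have a log-concave density, and let the labels have any conditional distribution. Almost surely, for every $\varepsilon>0$ there is a ReLU network $f$ of width at most $w$ such that:*

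1. *$\mathcal M(f(x_i),y_i)=1$ for all $i$;*
2. *$\mathrm{GC}_p(f,\mu)\le\varepsilon$, and $|f|\le1$ everywhere;*
3. *$f$ predicts class 2 outside a set of $\mu$-measure at most $\varepsilon$.*

*If the absolute value is also allowed as an activation, the same holds for $2\le p\le\min(w,d)$.*

The proof is in Appendix B. The test error of this network is at least $\mathbb P[y=1]-\varepsilon$. For Gaussian data in the plane, width three already contradicts Theorem 1.1 of Munn et al. (2024).

Combined with the case $p>n$ of Theorem 4.3, the last assertion shows that the threshold for unrestricted locally Lipschitz activations is $\min(w,d)$. When $w\le d$, monotonicity is therefore worth exactly one exponent.

### 4.3 Optimality

Put $A=\sqrt\rho\,\mathrm{GC}_p^{1/p}/\gamma$. By Theorem 1.1, $A^n+d$ samples suffice for a small constant gap, up to logarithmic factors. Both terms are needed. In the next two results the labels are fair coins independent of the inputs, so every classifier has test error at least $1/2$. The proofs are in Appendix C.

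**Theorem 4.5.** *Let $\mu$ be uniform on $[0,1]^d$, let $2\le n\le d$, and fix a leaky ReLU with slope $\alpha\in(0,1)$. With probability at least $1/2$, some network of width $n$ with this activation has $\widehat{\mathcal R}_{S,1}\le1/4$ and Lipschitz constant at most $Cm^{1/n}$ on the cube. If $m\le cd$, then with probability at least $1/2$ some affine classifier has $\widehat{\mathcal R}_{S,1}=0$ and Lipschitz constant at most $C$.*

In particular, at width two and for $m$ large compared with $d\log m$, the least value of $\mathrm{GC}/\gamma^2$ needed to fit three quarters of $m$ random labels on the cube lies between $cm/\log^4m$ and $Cm$.

**Proposition 4.6.** *There is an absolute constant $C$ with the following property. For every $m$ there is a planar distribution $\mu$ satisfying $\mathrm{PI}(C)$ such that, with probability at least $1/2$, some network of width two has $\widehat{\mathcal R}_{S,1}\le1/4$ and $\mathrm{GC}_p^{1/p}\le40$ for all $p$.*

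## 5. Discussion and Conclusion

A moment of the input Jacobian can control generalization at all depths, and the width determines which moment is needed. Each additional neuron costs one more moment, until the Sobolev threshold $p>d$ takes over. Above the threshold, the sample complexity is the same, up to logarithms, as if the Lipschitz constant were bounded.

For the geometric complexity itself, the positive range is exactly width two when $d\ge2$. The correlation observed by Munn et al. for wide networks therefore cannot come from a uniform bound in $\mathrm{GC}$ alone.

Our bounds use the population complexity, not its value on the training set. We have not optimized the logarithms or treated $p<2$. We also do not know whether the exponent $1/n$ can be improved for the plain ReLU when $w\le d$, since Theorem 4.5 uses the invertibility of the leaky ReLU.

## A. Proof of Theorem 4.3

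We may assume $d\le m$, since otherwise $\Delta\ge1$. An affine change of the input makes $\mu$ isotropic and multiplies $\|\nabla f\|_F$ by at most $\sqrt\rho$. An invertible affine change of the argument of $g$ then makes the rows of $W$ orthonormal, without changing which examples are enclosed.

It therefore suffices to treat this situation, with $\sqrt\rho$ replaced by 1 in (1). Let $\mu_W$ be the law of $Wx$. Then $\int G^pd\mu_W=\mathrm{GC}_p(f,\mu)/\gamma^p$.

### A.1 A grid and a net

By (F1), choose $R=C\log m\ge1$ so that $K=[-R,R)^n$ has $\mu_W$-measure at least $1-1/m$ for every $W$. Let $\mathcal D_j$ be the partition of $K$ into $2^{jn}$ cubes of side $r_j=2R\,2^{-j}$. Set
$$J=\lceil(\log_2m)/n\rceil,\qquad r=r_J,\qquad N=2^{Jn},\qquad\tau=m^{-3}.$$
Then $m\le N\le2^nm$ and $Rm^{-1/n}\le r\le2Rm^{-1/n}$.

Let $\mathcal V$ be an $\eta$-net, in Frobenius norm, of the matrices with orthonormal rows, consisting of such matrices. We take $\eta=cm^{-5}$, so that $\log|\mathcal V|\le Cd\log m$.

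Suppose $\|W-V\|_F\le\eta$. Isotropy gives $\mathbb E|(W-V)x|^2\le\eta^2$, and by (F1) each coordinate of $Vx$ has bounded density. For any axis-parallel cube $Q$ and any $t>0$, the probability that exactly one of $Wx$ and $Vx$ lies in $Q$ is therefore at most $\eta^2/t^2+Ct$. Take $t$ to be a small multiple of $\tau$, and then $c$ small. This gives
$$\mathbb P[\mathbf 1_Q(Wx)\ne\mathbf 1_Q(Vx)]\le\tau/4.\tag{3}$$

### A.2 Good cubes

Fix $V\in\mathcal V$ and let $L=\lceil3\sqrt n\rceil+1$. Call $Q\in\mathcal D_J$ *good* if
$$\mu_V(Q)\ge\tau\quad\text{and}\quad\mu_V(Q+Lrs)\ge\tfrac12\mu_V(Q)\ \text{ for all }s\in\{\pm1\}^n.$$
Let $\Omega$ be the set of $x$ such that $|x|>m$ or $Vx$ lies in no good cube. It depends only on $V$.

A cube that violates the second condition for $s$ satisfies $\mu_V(Q)\le2(\mu_V(Q)-\mu_V(Q+Lrs))$. By (F3), all such cubes have total mass at most $Cr$. Hence
$$\mu(\Omega)\le d/m^2+1/m+N\tau+Cr\le Cr.\tag{4}$$

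Let $Q$ be good and $\|W-V\|_F\le\eta$. We claim that the log-concave density $\pi_W$ of $\mu_W$ satisfies
$$\pi_W\ge\frac{\mu_V(Q)}{4r^n}\quad\text{on }B_Q.\tag{5}$$
By (3), $\mu_W(Q+Lrs)\ge\mu_V(Q)/4$. So each cube $Q+Lrs$ contains a point $z_s$ at which this lower bound on $\pi_W$ holds. For any $a\in B_Q$, the vector $z_s-a$ has sign pattern $s$. No hyperplane can then strictly separate $a$ from all the $z_s$, so $a$ lies in their convex hull. Log-concavity gives (5).

### A.3 A majorant for each classifier

Fix $A\ge1$. Call $(g,W,\gamma)$ *admissible* for $(V,A)$ if $\|W-V\|_F\le\eta$ and $\int G^pd\mu_W\le A^p$.

Given such a triple, let $u^j$ equal the $\mu_W$-average of $u$ on each cube of $\mathcal D_j$. Set $u^j=0$ on cubes of measure zero and outside $K$. By (F2), (2) and $p\ge2$,
$$\int_K|u-u^j|^2d\mu_W\le Cr_j^2A^2.\tag{6}$$
The function $|u^j-u^{j-1}|^2$ is at most 4 and is constant on the cubes of $\mathcal D_j$. By (3), its integrals against $\mu_W$ and $\mu_V$ differ by at most $N\tau\le Cr_j^2$. Thus
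$$\int|u^j-u^{j-1}|^2d\mu_V\le Cr_j^2A^2\qquad(1\le j\le J).\tag{7}$$

Define a step function $\omega$, equal to zero off the good cubes, by
$$\omega(Q)=\min\Big\{1,\ C_1r(\operatorname{avg}_{B_Q}G^p)^{1/p}+|\operatorname{avg}_Qu-u^J(Q)|\Big\}.$$
Jensen's inequality, (5), and the bounded overlap of the balls $B_Q$ give
$$\sum_{Q\text{ good}}\mu_V(Q)(\operatorname{avg}_{B_Q}G^p)^{2/p}\le\Big(C\sum_{Q\text{ good}}\int_{B_Q}G^pd\mu_W\Big)^{2/p}\le CA^2.$$
By (5) again,
$$\mu_V(Q)\,|\operatorname{avg}_Qu-u^J(Q)|^2\le4\int_Q|u-u^J|^2d\mu_W.$$
Together with (6), these estimates yield
$$\int\omega^2d\mu_V\le Cr^2A^2.\tag{8}$$

Now put
$$\varphi(x,y)=u^J_y(Vx)+\omega(Vx)+\mathbf 1_\Omega(x)\in[0,3].$$
This function has two properties.

First, $\varphi(x,y)\ge1$ whenever $(Wx,y)$ is confident and not enclosed. This is clear if $x\in\Omega$. Otherwise $Vx$ lies in a good cube and $|Wx-Vx|\le\eta m\le r$, so Lemma 4.2 applies. If $p>n$, enclosed pairs need not be excluded.

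Second, $\varphi$ has small mean. By (3), replacing $Vx$ by $Wx$ in the first term changes its expectation by at most $N\tau$. Using (4), (6), (8) and $u_y(Wx)\le\mathbf 1\{\mathcal M(f(x),y)>0\}$, we obtain
$$\mathbb E\varphi\le\mathbb P[\mathcal M(f(x),y)>0]+CrA.\tag{9}$$

### A.4 Uniform convergence

Let $P$ and $P_m$ be the population and empirical laws of $(x,y)$. Consider $N'$ disjoint sets $E$ of inputs. Let $\psi$ range over functions that equal $\psi_{E,y}$ on $E\times\{y\}$, vanish elsewhere, and satisfy $\sum_E\mu(E)\sum_y\psi_{E,y}^2\le b^2$. Omitting null sets, Cauchy–Schwarz gives
$$\mathbb E\sup_\psi(P_m-P)\psi\le b\Big(\sum_{E,y}\frac{\operatorname{Var}P_m(E\times\{y\})}{\mu(E)}\Big)^{1/2}\le b\sqrt{N'/m}.\tag{10}$$
The same bound holds for step functions of $x$ alone with $L^2(\mu)$ norm at most $b$.

Let $\Phi_{V,A}$ be the set of all $\varphi$ arising from admissible triples. Write $u^J=u^0+\sum_{j=1}^J(u^j-u^{j-1})$. Apply (10) to each term and to $\omega$, using $|u^0|\le1$, (7) and (8). The function $\mathbf 1_\Omega$ is fixed, so it contributes nothing in expectation. We get
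$$\mathbb E\sup_{\Phi_{V,A}}(P_m-P)\varphi\le\frac1{\sqrt m}+CA\sum_{j=1}^Jr_j\sqrt{\frac{2^{jn}}m}\le CAJr\le CA\,\frac{\log^2m}{m^{1/n}}.$$
Here we used that $r_j2^{jn/2}$ is nondecreasing in $j$ when $n\ge2$.

Changing one example changes the supremum by at most $3/m$. Apply McDiarmid's inequality, with a union bound over $V\in\mathcal V$ and $A\in\{1,2,4,\dots,2^{\lceil\log_2m\rceil}\}$. With probability at least $1-\delta$, each of these suprema exceeds its mean by at most $C\sqrt{(d\log m+\log(1/\delta))/m}$.

On this event, take any $(g,W,\gamma)$. If $\mathrm{GC}_p^{1/p}/\gamma>m$, the theorem is trivial. Otherwise the triple is admissible for some $V\in\mathcal V$ and some listed $A\le2(1+\mathrm{GC}_p^{1/p}/\gamma)$. The first property of $\varphi$ and (9) give
$$1-\widehat{\mathcal R}_{S,\gamma}(f)-\widehat{\mathcal E}_{S,\gamma}(g,W)\le P_m\varphi\le\mathbb P[\mathcal M(f(x),y)>0]+\Delta.$$
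If $p>n$, the term $\widehat{\mathcal E}_{S,\gamma}$ is absent. Rearranging proves the theorem. ∎

## B. Proof of Theorem 4.4

Here let $n=\min(w-1,d)$, so that $n\ge p\ge2$. Let $z\in\mathbb R^n$ denote the first $n$ coordinates of $x$. Its density is log-concave, hence bounded.

We build a scalar function $h(z)$ and set $f=(h,-h)/2$. The margins of classes 1 and 2 are then $h$ and $-h$. If no example has class 1, take $h=-1$.

**Folding.** A *fold* fixes one side of a hyperplane and reflects the other side onto it. Folding along the perpendicular bisector of two points identifies them. So at most $m$ folds and a translation send all class 1 examples to the origin. Follow these by the $n$ folds that replace each coordinate by its absolute value.

Call the composition $F$, let $q$ be the total number of folds, and put $s(z)=\sum_jF_j(z)\ge0$. The map $F$ is proper, piecewise isometric, and at most $2^q$-to-one. Hence $\{s=0\}$ is a finite set, and it is determined by the class 1 examples.

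Conditionally on the labels and on those examples, the class 2 inputs have absolutely continuous laws. Almost surely they avoid $\{s=0\}$. Choose $s_0>0$ so small that $\{s<s_0\}$ contains no class 2 example and has probability at most $\varepsilon$.

**The spike.** For an integer $J$, let $h=\phi(s)$, where
$$\phi(t)=-1+\frac2J\sum_{j=1}^J(1-2^jt/s_0)_+\qquad(t\ge0).$$
Then $\phi(0)=1$, and $\phi=-1$ on $[s_0,\infty)$. This gives properties 1 and 3, as well as $|f|\le1$.

Since $|\phi'(t)|\le(4/J)\min(1/t,\,2^J/s_0)$,
$$\int_{\mathbb R^n}|\nabla h|^ndz\le C2^q\int_0^{s_0}|\phi'(t)|^nt^{n-1}dt\le C2^qJ^{1-n}.$$
The right side tends to zero as $J\to\infty$. The density of $z$ is bounded and $p\le n$, so $\mathrm{GC}_p(f,\mu)\to0$ as well.

**The network.** Choose a box whose interior contains $\{s\le s_0\}$. Clipping $z$ to this box does not change $h$, and takes two ReLU layers of width $n$. All later quantities are bounded, so any of them can pass through a ReLU unchanged by adding and then subtracting a large bias.

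In suitable coordinates a fold is $(t,z')\mapsto(t_++(-t)_+,\,z')$, which uses $n+1$ neurons. The convex function $\phi$ is a maximum of finitely many affine functions $\ell$. Two neurons suffice to compute it: one carries $s$, and the other updates a running maximum $a$ through $\max(a,\ell(s))=\ell(s)+(a-\ell(s))_+$. The total width is $n+1\le w$.

If the absolute value is available, a fold needs only $n$ neurons, and we may take $n=\min(w,d)$. ∎

## C. Proofs of Theorem 4.5 and Proposition 4.6

As before, we construct a scalar function $h$ and set $f=(h,-h)/2$.

### C.1 Two operations available at width $n$

Let $\sigma(t)=\max(t,\alpha t)$. Its inverse is $-\sigma(-t)/\alpha$. On a compact set, a layer can apply $\sigma$ or $\sigma^{-1}$ to one coordinate while passing the others through with a large bias. Write $z=(z',t)\in\mathbb R^{n-1}\times\mathbb R$. The following maps are then realizable at width $n$.

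(a) *The shear $t\mapsto t+H(z')$, where $H$ is any one-hidden-layer ReLU network.* Make $\theta\cdot z'+b$ a coordinate, apply $\sigma$ to it, add a multiple of the result to $t$, and apply $\sigma^{-1}$. The ReLU is a linear combination of $\sigma$ and the identity, so repeating this gives any such $H$.

(b) *The map $t\mapsto t+(\Lambda-1)\operatorname{clip}(t,0,\beta)$, where $\beta>0$ and $\Lambda=\alpha^{-j}$.* Up to affine maps, $j$ applications of $\sigma$ create the first kink, and $j$ applications of $\sigma^{-1}$ create the second.

### C.2 Proof of Theorem 4.5

We use only the first $n$ coordinates. Divide $[0,1]^n$ into cells of side $a=1/q$, where $q=\lceil(100m)^{1/n}\rceil$. Let $\beta=a/(800n)$.

Call an example *regular* if it is alone in its cell and at distance at least $4\beta$ from the boundary of the cell. An example is irregular with probability at most $ma^n+8n\beta/a\le1/50$. By Markov's inequality, with probability more than $1/2$ at least three quarters of the examples are regular.

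For each layer $\ell a\le t\le(\ell+1)a$, with $0\le\ell<q$, choose a smooth function
$$H_\ell^0:[0,1]^{n-1}\to[\ell a+\beta,\ (\ell+1)a-2\beta].$$
At the $z'$ coordinate of each regular example in the layer, we may prescribe either endpoint of this interval as the value. Distinct such examples are at least $8\beta$ apart in $z'$, so we can keep $|\nabla H^0_\ell|\le C$.

Approximate $H_\ell^0$ by a one-hidden-layer ReLU network $H_\ell$, to within $\beta/4$ in value and within 1 in gradient. This is possible for three reasons: polynomials are dense in $C^1$; every polynomial is a sum of univariate polynomials of linear forms; and piecewise linear interpolation approximates these in $W^{1,\infty}$.

The strips $\{H_\ell(z')\le t\le H_\ell(z')+\beta\}$ lie inside their respective layers. Each regular example lies above or below the strip of its own layer, according to our prescription. Prescribe so that the number of strips below the example is even exactly when its class is 1.

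By (a) and (b), the map
$$T_\ell(z',t)=\big(z',\ t+(\Lambda-1)\operatorname{clip}(t-H_\ell(z'),0,\beta)\big)$$
is realizable at width $n$. It fixes the points below strip $\ell$ and moves all other points upward. Apply $T_{q-1},\dots,T_0$ in this order, and divide the last coordinate by $(\Lambda-1)\beta$. The result is
$$s(z)=\frac t{(\Lambda-1)\beta}+\sum_\ell\operatorname{clip}\Big(\frac{t-H_\ell(z')}\beta,\,0,\,1\Big).$$
For large $\Lambda$, the value of $s$ at a regular example is within $1/4$ of the number of strips below it. The strips are disjoint, so $|\nabla s|\le C/\beta\le Cm^{1/n}$.

Let $\zeta$ be a 4-Lipschitz piecewise linear function that equals $(-1)^j$ on $[j-\frac14,\,j+\frac14]$ for $0\le j\le q$. We compute $h=\zeta(s)$ by setting another coordinate to zero and applying (a). Every regular example then has margin 1, which proves the first assertion.

For the second, consider the $m\times d$ matrix with rows $x_i-(\frac12,\dots,\frac12)$. Its entries are independent, centered and bounded, with variance $1/12$. If $m\le cd$, its smallest singular value is at least $c\sqrt d$ with probability at least $1/2$ (Vershynin, 2018, Theorem 4.6.1). The least-norm linear interpolant of the labels $\pm1$ then has norm at most $C\sqrt{m/d}\le C$. ∎

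### C.3 Proof of Proposition 4.6

Let $N=10m^2$. Let $\mu$ be uniform on the comb with base $[0,1]\times[-\frac1{20},0]$ and teeth $[\frac jN,\frac{j+1/2}N]\times[0,1]$, for $0\le j<N$.

For smooth $v$, let $\bar v$ be its average on the base. Compare each point of a tooth with the points of the base directly below it. This gives
$$\int_{\rm comb}|v-\bar v|^2\le C\int_{\rm comb}|\partial_2v|^2+C\int_{\rm base}|v-\bar v|^2.$$
The Poincaré inequality on the rectangular base now shows that $\mu$ satisfies $\mathrm{PI}(C)$, with $C$ independent of $N$.

With probability at least $0.95$, no tooth contains two examples. Choose a piecewise linear $H:[0,1]\to[0,1]$ that equals 0 on the teeth containing a class 1 example and equals 1 on the other teeth. Set
$$h(x)=-1+40\,(x_2-H(x_1))_+.$$
By (a), this function is computed on the comb by a network of width two. Its gradient vanishes on the base and has norm at most 40 on the teeth.

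The only examples with margin less than 1 are those of class 1 with $x_2<1/20$. Their expected fraction is less than $1/14$. By Markov's inequality, the fraction exceeds $1/4$ with probability at most $2/7$. Since $0.05+2/7<1/2$, the proof is complete. ∎
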